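# Exact higher-order total variation bounds for convex approximations of simple integer recourse functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the higher-order total variation bounds of van der Laan et al. (Comput Manag Sci 15:325–349, 2018) for simple integer recourse can be improved. For the shifted LP-relaxation and unimodal, slowly varying densities, their improvement by a factor three is final. Other convex approximations do much better. We show that every convex approximation has uniform error at least half the discrepancy modulo one of the random right-hand side, and that for every unimodal density an explicit approximation attains this value. We then give the worst-case error of the best convex approximation in closed form, for arbitrary bounds on the total variations of the density and its first derivative. For unimodal densities we obtain a sharp bound in terms of the total variation of the $n$-th derivative, for every $n$. Without unimodality this bound holds if and only if $n\le2$.

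**Keywords** Stochastic integer programming · Convex approximations · Lower bounds · Discrepancy

## 1 Introduction

Consider the simple integer recourse (SIR) model

$$\min_x\{cx+\mathcal Q(z): z=Tx,\ x\in X\},\qquad \mathcal Q(z):=\sum_{i=1}^m \mathbb E\big[q_i^+\lceil\omega_i-z_i\rceil^++q_i^-\lceil z_i-\omega_i\rceil^+\big],\tag{1}$$

where $q_i^\pm\ge0$ and $\lceil s\rceil^+:=\max\{0,\lceil s\rceil\}$. Its building block is the one-dimensional function

$$Q(z):=\mathbb E\lceil\omega-z\rceil^+,\qquad z\in\mathbb R.$$

All random variables below have a probability density function (pdf) and a finite mean.

Since $Q$ is generally non-convex, it is often replaced by a convex function. The resulting optimality gap is at most twice the uniform error (Romeijnders et al. 2015). Klein Haneveld et al. (1995) study the convex hull of $Q$, and Klein Haneveld et al. (2006) characterize the pdf for which $Q$ is convex. Romeijnders et al. (2016b) introduce the shifted LP-relaxation and bound its error using the total variation $|\Delta|f$ of the pdf $f$. They also show that no convex approximation has a better worst-case bound in terms of $|\Delta|f$. Related work treats general mixed-integer recourse (Romeijnders et al. 2016a), distributionally robust SIR models (van Beesten et al. 2022), and mixed-derivative bounds on boxes (Kryeziu 2026).

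Van der Laan et al. (2018) bring in the total variations $|\Delta|f^{(n)}$ of higher-order derivatives. For slowly varying pdf, their first-derivative bound improves the earlier one by a factor approaching three. We ask how much this additional information is really worth. The relevant quantity is

$$\mathcal E(f):=\inf\{\|Q-\tilde Q\|_\infty:\ \tilde Q:\mathbb R\to\mathbb R\text{ convex}\},$$

which is a lower bound on the error of every convex approximation.

Our starting point is that $\mathcal E(f)\ge D(f)/2$, **with equality for every unimodal pdf** (Theorem 2). Here

$$D(f):=\sup_{a\le b\le a+1}\big|\mathbb P\{\omega\in(a,b]+\mathbb Z\}-(b-a)\big|$$

is the discrepancy of $\omega$ modulo one. The optimal approximation is, up to a constant, an explicit continuous simple recourse function. This identity leads to two exact worst-case results.

First, for all $B_0,B_1>0$, we find the supremum of $\mathcal E(f)$ over all pdf with $|\Delta|f\le B_0$ and $|\Delta|f'\le B_1$ (Theorem 3). It never exceeds $B_1/128$, whereas the bound of van der Laan et al. never falls below $B_0/48$.

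Second, we prove the sharp inequalities

$$\mathcal E(f)\le\frac{|\Delta|f'}{128},\qquad \mathcal E(f)\le\frac{|\Delta|f''}{768},\qquad \mathcal E(f)\le\frac{5\,|\Delta|f'''}{24576},\qquad\dots$$

(Theorem 4). The first two hold for all sufficiently smooth pdf, and the others for unimodal ones. Thus, if a unimodal pdf is stretched by a factor $\sigma$, each further derivative of bounded variation gains a power of $\sigma$. The error of the shifted LP-relaxation remains of order $1/\sigma$.

Total variation bounds on the discrepancy itself are known. The bound $D(f)\le|\Delta|f/8$ goes back to Kemperman (1975), and Dümbgen and Leuenberger (2008) prove $D(f)\le|\Delta|f^{(n)}/(8\cdot6^n)$. The best constants here follow directly from the classical Bohr–Favard inequality. What is new, to our knowledge, is the identity between $\mathcal E$ and $D/2$ and the resulting exact worst-case errors, including those for multimodal pdf.

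Section 2 recalls the existing bounds and gives a lower bound for the shifted LP-relaxation. Section 3 contains the main results. Section 4 treats specific distributions and the $m$-dimensional model (1), and Sect. 5 concludes.

## 2 Total variation error bounds

We write $|\Delta|g(I)$ for the total variation of $g$ on an interval $I$, and $|\Delta|g:=|\Delta|g(\mathbb R)$. Further, $\operatorname{osc}g:=\sup g-\inf g$.

**Definition 1** Let $\mathcal F_n$ be the set of pdf $f$ such that $f,\dots,f^{(n-1)}$ are absolutely continuous and $f,\dots,f^{(n)}$ are of bounded variation, with $f^{(n)}$ taken right-continuous. A pdf is *unimodal* with mode $\nu$ if it is non-decreasing on $(-\infty,\nu)$ and non-increasing on $(\nu,\infty)$.

For $f\in\mathcal F_n$ and $k\le n$, the function $f^{(k)}$ is integrable and vanishes at $\pm\infty$. Hence $\operatorname{osc}f^{(k)}\le\frac12|\Delta|f^{(k)}$.

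The shifted LP-relaxation is $\hat Q(z):=\mathbb E(\omega-z+\frac12)^+$. Let $h(t):=t/8$ for $0<t\le4$ and $h(t):=1-2/t$ for $t\ge4$.

**Theorem 1** *Let $f\in\mathcal F_0$ and $B_0=|\Delta|f$. Then $\|\hat Q-Q\|_\infty\le\frac12h(B_0)\le B_0/16$. If $f$ has a continuous derivative with $B_1=|\Delta|f'<\infty$, then*

$$\|\hat Q-Q\|_\infty\le\frac{B_0}{16}\left(1-\frac{B_0(2B_0+3B_1)}{3(B_0+B_1)^2}\right).\tag{2}$$

*Proof* See Romeijnders et al. (2016b) and van der Laan et al. (2018, Sect. 4.2). □

The right-hand side of (2) lies between $B_0/48$ and $(B_0+B_1)/48$. The first term cannot be removed, however many derivatives are used.

**Proposition 1** *Every $f\in\mathcal F_1$ satisfies*

$$\|\hat Q-Q\|_\infty\ge\frac{\|f\|_\infty}{24}-\frac{|\Delta|f'}{768}.$$

*If $f$ is unimodal, the first term equals $|\Delta|f/48$.*

*Proof* Put $\rho(x):=\frac12\big((\frac12-|x|)^+\big)^2$. For all $t\in\mathbb R$,

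$$\int_{-1/2}^{1/2}\lceil t+u\rceil^+du=(t+\tfrac12)^+,\qquad\int_{-1/2}^{1/2}(t+u+\tfrac12)^+du=(t+\tfrac12)^++\rho(t+\tfrac12).$$

So the average of $\hat Q-Q$ over $[z,z+1]$ equals $\int\rho(x)f(z+x)\,dx$. For $x\geq0$ we have $f(z+x)+f(z-x)\ge2f(z)-x|\Delta|f'/2$. Since $\int\rho=1/24$ and $\int_0^{1/2}x\rho(x)\,dx=1/384$, this average is at least $f(z)/24-|\Delta|f'/768$. Now maximize over $z$. □

Any substantial further improvement therefore requires a different approximation.

## 3 The error of the best convex approximation

In Sect. 3.1 we relate $\mathcal E(f)$ to the discrepancy, which we bound in Sect. 3.2. Section 3.3 provides two tools for multimodal pdf. The exact worst-case errors follow in Sect. 3.4.

### 3.1 Non-convexity and discrepancy

Let $F$ be the distribution function of $\omega$ and $\mu$ its mean. Then $Q(z)=\sum_{k\ge0}(1-F(z+k))$, and $Q$ is continuous. For $a<b<c$ define

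$$\gamma_f(a,b,c):=Q(b)-\frac{c-b}{c-a}Q(a)-\frac{b-a}{c-a}Q(c).$$

The first assertion below is a standard fact on convex approximation, see e.g. Ubhaya (1979).

**Lemma 1** *We have $2\mathcal E(f)=\sup_{a<b<c}\gamma_f(a,b,c)$, and the supremum may be restricted to $c-a\le1$. Moreover, $\mathcal E$ is convex in $f$ and lower semicontinuous under $L^1$ convergence.*

*Proof* Denote the supremum by $\gamma^*$. Letting $b\downarrow a$ shows that $\gamma^*\ge0$, also under the restriction. If $\tilde Q$ is convex, then $\gamma_f\le2\|Q-\tilde Q\|_\infty$. Conversely, the convex hull of $Q$ lies between $Q-\gamma^*$ and $Q$. Adding $\gamma^*/2$ to it gives an error of at most $\gamma^*/2$.

Suppose that $\gamma_f(a,b,c)>0$, and consider the convex hull of $Q$ restricted to $[a,c]$. It coincides with an affine function $l$ on an interval $[a',c']$ containing $b$ in its interior, with $Q=l$ at $a'$ and $c'$ and $Q>l$ in between. Then $\gamma_f(a',b,c')\ge\gamma_f(a,b,c)$. If $c'-a'>1$, then $V:=Q-l$ satisfies

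$$V(a'+1)-V(a')>0>V(c')-V(c'-1).$$

This is impossible, because $Q(z+1)-Q(z)=F(z)-1$ is non-decreasing.

Finally, each $\gamma_f(a,b,c)$ is the integral of $f$ against a fixed bounded function. So $\mathcal E$ is a supremum of $L^1$-continuous linear functionals. □

Define the centered mean rounding error

$$R(z):=\mathbb E\big[\lceil\omega-z\rceil-(\omega-z)-\tfrac12\big].$$

This function is continuous and has period one. For $a\le b\le a+1$, the difference $\lceil x-a\rceil-\lceil x-b\rceil$ is the indicator of $x\in(a,b]+\mathbb Z$. Therefore

$$D(f)=\max R-\min R.\tag{3}$$

Using $\lceil s\rceil^+=\lceil s\rceil+(-\lceil s\rceil)^+$, we obtain

$$Q=L+R,\qquad\text{where}\quad L(z):=\mu-z+\tfrac12+\sum_{k\ge1}F(z-k).\tag{4}$$

For a unimodal pdf, $L$ is convex on a left half-line and $Q$ is convex on a right half-line. The key observation is that these half-lines overlap in exactly one period of $R$.

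**Theorem 2** *Every pdf $f$ satisfies $\mathcal E(f)\ge\frac12D(f)$. If $f$ is unimodal with mode $\nu$, then*

$$\mathcal E(f)=\tfrac12D(f).$$

*More precisely, let $z^*\in[\nu,\nu+1)$ minimize $R$, and define*

$$\tilde Q(z):=\begin{cases}L(z)+R(z^*),&z\le z^*,\\ Q(z),&z\ge z^*.\end{cases}$$

*Then $\tilde Q$ is convex and $0\le Q-\tilde Q\le R-\min R$. Hence $\tilde Q+\frac12D(f)$ is a best convex approximation of $Q$.*

*Proof* For the lower bound we may assume that $D(f)>0$. Let $a$ minimize $R$ and let $b\in(a,a+1)$ maximize it. The series in (4) tends to zero as $z\to-\infty$. By (3) and (4),

$$\gamma_f(a-k,\,b-k,\,a+1-k)\to D(f)\quad\text{as the integer }k\to\infty,\tag{5}$$

and Lemma 1 applies.

Now let $f$ be unimodal, so that $F$ is convex on $(-\infty,\nu]$ and concave on $[\nu,\infty)$. Term by term, $L$ is convex on $(-\infty,\nu+1]$ and $Q$ is convex on $[\nu,\infty)$. Thus $\tilde Q$ is continuous, and it is convex on each side of $z^*$.

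Since $z^*$ minimizes $R$, we have $\tilde Q\ge L+R(z^*)$ everywhere, with equality on $(-\infty,z^*]$. Because $z^*<\nu+1$, the one-sided derivatives satisfy

$$\tilde Q'_-(z^*)=L'_-(z^*)\le L'_+(z^*)\le\tilde Q'_+(z^*).$$

Hence $\tilde Q$ is convex. The difference $Q-\tilde Q$ equals $R-\min R$ to the left of $z^*$ and vanishes to the right. By (3), it takes values in $[0,D(f)]$. □

*Remark 1* The function $\tilde Q$ is convex, vanishes at $+\infty$, and has asymptotic slope $-1$ at $-\infty$. Therefore $\tilde Q(z)=\mathbb E(\xi-z)^+$, where $\xi$ has distribution function $1+\tilde Q'_+$. Almost everywhere, this distribution function equals

$$\sum_{k\ge1}f(z-k)\quad\text{for }z<z^*,\qquad 1-\sum_{k\ge0}f(z+k)\quad\text{for }z>z^*.$$

So the approximating model is a continuous simple recourse model, just as for the shifted LP-relaxation.

### 3.2 Discrepancy of packed densities

The pdf of $\omega$ modulo one is the packed density $g(x):=\sum_{k\in\mathbb Z}f(x+k)$, see Romeijnders et al. (2016b). Packing commutes with distributional differentiation and does not increase the norm of a measure. So for $f\in\mathcal F_n$,

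$$|\Delta|g^{(k)}([0,1])\le|\Delta|f^{(k)},\qquad k=0,\dots,n,\tag{6}$$

cf. van der Laan et al. (2018, Lemma 1).

We use the Bohr–Favard inequality (see e.g. Korneichuk 1991). If $G$ has period one and mean zero, and $G^{(r-1)}$ is absolutely continuous, then

$$\|G\|_\infty\le\frac{K_r}{(2\pi)^r}\|G^{(r)}\|_\infty,\qquad K_r:=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}}.$$

Define

$$\kappa_n:=\frac{K_{n+1}}{4(2\pi)^{n+1}},\qquad\text{so that}\quad\kappa_0=\tfrac1{16},\quad\kappa_1=\tfrac1{128},\quad\kappa_2=\tfrac1{768},\quad\kappa_3=\tfrac5{24576}.$$

**Lemma 2** *Let $g$ have period one and mean $\bar g$. Suppose that $g,\dots,g^{(n-1)}$ are absolutely continuous and that $g^{(n)}$ is of bounded variation on $[0,1]$. Then, for all $a<b$,*

$$\Big|\int_a^b(g-\bar g)\Big|\le2\kappa_n|\Delta|g^{(n)}([0,1]).$$

*In particular, $D(f)\le2\kappa_n|\Delta|f^{(n)}$ for $f\in\mathcal F_n$.*

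*Proof* The periodic function $G(z):=\int_{a+z}^{b+z}(g-\bar g)$ has mean zero. Almost everywhere,

$$|G^{(n+1)}(z)|=|g^{(n)}(b+z)-g^{(n)}(a+z)|\le\tfrac12|\Delta|g^{(n)}([0,1]).$$

Apply the Bohr–Favard inequality with $r=n+1$. The last claim follows from (6). □

Lemma 2 uses only one total variation and ignores that $g\ge0$. For $n=1$ we can use all of the available information.

**Definition 2** For $t,B>0$ let $\Phi(t,B):=h(t)(1-2t/B)$. For $B_0,B_1>0$ define

$$H(B_0,B_1):=\Phi(t^*,B_1),\qquad t^*:=\min\{B_0,\ B_1/4,\ \sqrt{B_1}\}.$$

**Lemma 3** *We have $H(B_0,B_1)=\max_{0<t\le B_0}\Phi(t,B_1)\le B_1/64$. The function $H$ is continuous, non-decreasing in both arguments, and concave.*

*Proof* The function $\Phi$ is continuously differentiable, with

$$\Phi(t,B)=\frac t8-\frac{t^2}{4B}\quad(t\le4),\qquad\Phi(t,B)=1-\frac2t-\frac{2t-4}B\quad(t\ge4).$$

In $t$, it increases up to $\min\{B/4,\sqrt B\}$ and decreases afterwards. This gives the formula for $H$, and monotonicity and continuity follow. The bound $B_1/64$ follows from $h(t)\le t/8$.

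Consider the convex set $K:=\{(t,B):t>0,\ B\ge4t,\ B\ge t^2\}$. On its part with $t\le4$, $\Phi$ is concave because $t^2/B$ is convex. On its part with $t\ge4$, we have $\Phi_{tt}=-4/t^3<0$, and the Hessian determinant is

$$\frac{4\,(4(t-2)B-t^3)}{t^3B^4}\ge0.$$

Being continuously differentiable, $\Phi$ is concave on all of $K$. Since $H(B_0,B_1)=\max\{\Phi(t,B_1):(t,B_1)\in K,\ t\le B_0\}$, the function $H$ is concave as well. □

**Lemma 4** *Every $f\in\mathcal F_1$ satisfies $D(f)\le H(|\Delta|f,|\Delta|f')$.*

*Proof* Write $B_0=|\Delta|f$ and $B_1=|\Delta|f'$. View the packed density $g$ as a function on the circle $\mathbb R/\mathbb Z$; we may assume it is not constant. Write $\max g=1+x$ and $\min g=1-y$, where $x>0$ and $0<y\le1$. Let $s_+$ and $s_-$ be the essential suprema of $g'$ and $-g'$. By (6),

$$t:=2(x+y)\le B_0,\qquad2(s_++s_-)\le B_1.$$

Let $1-y\le u<u'\le1+x$. The set $\{u<g<u'\}$ contains an arc on which $g$ passes from $u$ to $u'$, and a disjoint arc on which it passes back. Its measure is therefore at least

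$$(u'-u)\Big(\frac1{s_+}+\frac1{s_-}\Big)\ge\frac{4(u'-u)}{s_++s_-}\ge\frac{8(u'-u)}{B_1}.$$

Let $\theta$ be the measure of $\{g>1\}$. For $0<r<x$, the set $\{g>1+r\}$ has measure at most $\theta-8r/B_1$. For $0<r<y$, the set $\{g<1-r\}$ has measure at most $1-\theta-8r/B_1$. Integrating over $r$, we find that $\delta:=\int_0^1(g-1)^+=\int_0^1(1-g)^+$ satisfies

$$\frac\delta x\le\theta-\frac{4x}{B_1},\qquad\frac\delta y\le1-\theta-\frac{4y}{B_1}.$$

Adding these inequalities gives $0<\delta\le\frac{xy}{x+y}(1-2t/B_1)$. Since $y\le1$, we have $\frac{xy}{x+y}=y(1-2y/t)\le h(t)$. Hence $D(f)\le\delta\le\Phi(t,B_1)\le H(B_0,B_1)$. □

### 3.3 Densities with several modes

A *trapezoidal* pdf is a continuous pdf that rises linearly from zero, stays constant on a possibly degenerate interval, and falls linearly to zero. The next lemma splits a pdf into such unimodal pieces without increasing either total variation. It is a second-order analogue of the layer-cake decomposition.

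**Lemma 5** *Let $f$ be a continuous pdf with compact support and finitely many linear pieces. Then $f$ is a finite convex combination $\sum_l\pi_l\tau_l$ of trapezoidal pdf such that*

$$\sum_l\pi_l|\Delta|\tau_l=|\Delta|f,\qquad\sum_l\pi_l|\Delta|\tau_l'=|\Delta|f'.$$

*Proof* Slice the step functions $(f')^+$ and $(-f')^+$ horizontally, and split each slice into its connected components. This gives intervals $I_i,J_j$ and numbers $\alpha_i,\beta_j>0$ such that, almost everywhere,

$$f'=\sum_i\alpha_i1_{I_i}-\sum_j\beta_j1_{J_j},\qquad\text{and}\qquad2\sum_i\alpha_i+2\sum_j\beta_j=|\Delta|f'.$$

Each $I_i$ lies in a maximal interval of strict increase of $f$, and each $J_j$ in a maximal interval of strict decrease.

Regard $\alpha_i|I_i|$ as a supply and $\beta_j|J_j|$ as a demand, and pass through these maximal intervals from left to right. After each of them, cumulative supply minus cumulative demand equals the current value of $f$. This value is non-negative, and it is zero at the end. So all demands can be met from earlier supplies. That is, there exist $p_{ij}\ge0$ with

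$$\sum_jp_{ij}=\alpha_i|I_i|,\qquad\sum_ip_{ij}=\beta_j|J_j|,$$

and $p_{ij}=0$ unless $I_i$ lies to the left of $J_j$.

For such pairs, let $t_{ij}$ be the trapezoid of height one that rises on $I_i$ and falls on $J_j$. Comparing derivatives shows that $f=\sum p_{ij}t_{ij}$. Moreover,

$$\sum p_{ij}|\Delta|t_{ij}=2\sum p_{ij}=\int|f'|,\qquad\sum p_{ij}|\Delta|t'_{ij}=\sum p_{ij}\Big(\frac2{|I_i|}+\frac2{|J_j|}\Big)=|\Delta|f'.$$

It remains to normalize each $t_{ij}$ to have integral one. □

For the second derivative we estimate $\gamma_f$ directly.

**Lemma 6** *Every $f\in\mathcal F_2$ satisfies $\mathcal E(f)\le|\Delta|f''/768$.*

*Proof* Fix $a<b<c\le a+1$, and put $r:=b-a$, $s:=c-b$ and $\ell:=r+s\le1$. Let $\Lambda$ be the continuous function that vanishes outside $[a,c]$, has slope $s/\ell$ on $[a,b]$, and has slope $-r/\ell$ on $[b,c]$. Since $Q'(z)=-\sum_{k\ge0}f(z+k)$,

$$\gamma_f(a,b,c)=\int\Lambda'Q'=\int f'(x)\sum_{k\ge0}\Lambda(x-k)\,dx.$$

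Put $\alpha:=\int\Lambda=rs/2$ and $x_0:=(a+b+c)/3-\frac12$. The functions $\Lambda$ and $\alpha1_{[x_0,x_0+1]}$ have the same integral and the same first moment. So there is a compactly supported $C^1$ function $w$ with $w''=\Lambda-\alpha1_{[x_0,x_0+1]}$. Let $W(x):=\sum_{k\ge0}w(x-k)$. Two integrations by parts give

$$\gamma_f(a,b,c)=\int W\,df''-\alpha f(x_0).\tag{7}$$

Since $f\ge0$ and $\int df''=0$, the right-hand side is at most $\frac12\operatorname{osc}W\cdot|\Delta|f''$. By Lemma 1, it suffices to prove $\operatorname{osc}W\le1/192$. We show that

1. the support of $w$ lies in an interval of length less than two, and $w(x)w(x+1)\le0$ for all $x$;
2. $\operatorname{osc}w\le1/192$.

By the first property, every value of $W$ lies in $[\min w,\max w]$, so the second completes the proof.

Both properties are invariant under translation and reflection. We may thus assume that $x_0=-\frac12$ and $r\le s$. Then

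$$a=-\frac{2r+s}3\ge-\frac12,\qquad b=\frac{r-s}3>-\frac13,\qquad c=\frac{\ell+s}3<\frac23.$$

*Case $c\le\frac12$.* Now $w$ is supported in $[-\frac12,\frac12]$, which gives the first property. Let $\bar w$ be its periodic extension. The function $\bar w'$ has mean zero, and its second derivative $\sum_{k\in\mathbb Z}\Lambda'(\cdot-k)$ has total variation $2$ per period. Lemma 2 gives $\operatorname{osc}w\le2\kappa_2\cdot2=1/192$.

*Case $c>\frac12$.* Now $s>\frac12$, and $w$ is supported in $[-\frac12,c]$. On $[-\frac12,b]$ the function $w'$ is convex, with $w'(-\frac12)=0$ and

$$w'(b)=\alpha\Big(\frac r\ell-b-\frac12\Big)=\alpha(r-s)\Big(\frac1{2\ell}-\frac13\Big)\le0.$$

So $w$ is non-increasing and non-positive on $[-\frac12,b]$. On $[\frac12,c)$, the function $w(x)=r(c-x)^3/(6\ell)$ is positive and decreasing. Since $c-1<b$, the first property follows.

On $[b,\frac12]$ we have

$$w'(x)=-\frac r{2\ell}\big[(c-x)^2-s\ell(\tfrac12-x)\big].$$

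This concave quadratic is non-positive at both endpoints. It is positive somewhere in between, because $w(b)\le0<w(\frac12)$. Its zeros $x_1<x_2$ therefore lie in $[b,\frac12]$, and they are global minimum and maximum points of $w$, respectively. The discriminant gives

$$(x_2-x_1)^2=s\ell\beta,\qquad\beta:=s\ell-\tfrac43(s+\ell)+2.$$

Hence $\operatorname{osc}w=r(x_2-x_1)^3/(12\ell)$, that is,

$$(12\operatorname{osc}w)^2=(\ell-s)^2\,\ell\,s^3\beta^3.\tag{8}$$

Fix $s\in(\frac12,1)$. For $\ell\in(s,1]$, the quantity $\beta$ decreases in $\ell$, so $\beta\ge(2-s)/3$. The logarithmic derivative of the right-hand side of (8) with respect to $\ell$ is thus

$$\frac2{\ell-s}+\frac1\ell-\frac{4-3s}\beta\ge5-\frac{3(4-3s)}{2-s}\ge0.$$

Consequently, (8) is at most its value at $\ell=1$, which is $(1-s)^2s^3(2-s)^3/27$. The logarithm of this expression is concave in $s$ and has derivative zero at $s=\frac12$. There the expression equals $1/256$. We conclude that $\operatorname{osc}w\le1/192$. □

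### 3.4 Exact error bounds

Let $u_a$ be the uniform pdf on $[-a/2,a/2]$, and let $u_a^{*j}$ be its $j$-fold convolution. Convolutions of such pdf are symmetric and unimodal. Since the derivative of $u_a$ is a measure of norm $2/a$,

$$|\Delta|\big(u_a^{*(n+1)}\big)^{(k)}\le(2/a)^{k+1},\qquad k=0,\dots,n.\tag{9}$$

The following lemma lets us scale down extremal examples.

**Lemma 7** *Let $\tau\in\mathcal F_n$ be unimodal and symmetric about zero, and let $0<\lambda'<\lambda\le1$. Then there is a symmetric unimodal $f\in\mathcal F_n$ with $\mathcal E(f)=\frac12\lambda'D(\tau)$ and $|\Delta|f^{(k)}\le\lambda|\Delta|\tau^{(k)}$ for $k=0,\dots,n$.*

*Proof* Take $f=\lambda'\tau+(1-\lambda')u_N^{*(n+1)}$ with $N$ an integer. For large $N$, the total variation bounds follow from (9). The pdf $u_N^{*(n+1)}$ is uniform modulo one, so $D(f)=\lambda'D(\tau)$. Now apply Theorem 2. □

**Theorem 3** *For all $B_0,B_1>0$,*

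$$\sup\{\mathcal E(f):f\in\mathcal F_1,\ |\Delta|f\le B_0,\ |\Delta|f'\le B_1\}=\tfrac12H(B_0,B_1).$$

*Explicitly,*

$$\tfrac12H(B_0,B_1)=\begin{cases}\dfrac{B_1}{128},&B_1\le\min\{4B_0,16\},\\[2mm]\dfrac12\Big(1-\dfrac2{\sqrt{B_1}}\Big)^2,&16\le B_1\le B_0^2,\\[2mm]\dfrac12h(B_0)\Big(1-\dfrac{2B_0}{B_1}\Big),&B_1\ge\max\{4B_0,B_0^2\}.\end{cases}$$

*The supremum is the same over symmetric unimodal pdf.*

*Proof* We start with the upper bound. Let $f$ be as in Lemma 5. Using in turn Lemma 1, Theorem 2, Lemma 4 and the concavity of $H$, we get

$$\mathcal E(f)\le\sum_l\pi_l\mathcal E(\tau_l)=\tfrac12\sum_l\pi_lD(\tau_l)\le\tfrac12\sum_l\pi_lH(|\Delta|\tau_l,|\Delta|\tau_l')\le\tfrac12H(|\Delta|f,|\Delta|f').$$

For general $f\in\mathcal F_1$, let $I_\varepsilon f$ be its piecewise linear interpolant on $\varepsilon\mathbb Z$, and put $f_\varepsilon:=(I_\varepsilon f-\varepsilon)^+$. This function has compact support and finitely many linear pieces, and $f_\varepsilon\to f$ in $L^1$. Clearly $|\Delta|f_\varepsilon\le|\Delta|f$.

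We also have $|\Delta|f_\varepsilon'\le|\Delta|f'$. Indeed, the slopes of $I_\varepsilon f$ are averages of $f'$ over consecutive cells, and they tend to zero at $\pm\infty$. Truncation only deletes slopes and inserts zeros, either at the two ends or between a negative and a positive slope.

Now normalize $f_\varepsilon$ and let $\varepsilon\downarrow0$. The upper bound follows from the lower semicontinuity of $\mathcal E$ and the continuity and monotonicity of $H$.

For the lower bound, take $t=t^*$ from Definition 2 and set

$$a:=\min\{\tfrac12,\,2/t\},\qquad b:=2t/B_1,\qquad\lambda:=\min\{1,\,t/4\}.$$

Then $b\le a\le\frac12$. The trapezoidal pdf $\tau:=u_a*u_b$ is supported in $[-\frac12,\frac12]$, and

$$\lambda|\Delta|\tau=\frac{2\lambda}a=t\le B_0,\qquad\lambda|\Delta|\tau'=\frac{4\lambda}{ab}=B_1.$$

For $0<y<1/a$, the set $\{\tau>y\}$ is an interval of length $a+b-2aby$. Hence

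$$D(\tau)=\int(\tau-1)^+=\int_1^{1/a}(a+b-2aby)\,dy=(1-a)(1-b).$$

Since $\lambda(1-a)=h(t)$, we obtain $\lambda D(\tau)=H(B_0,B_1)$. Apply Lemma 7 and let $\lambda'\uparrow\lambda$. □

As $B_1\to\infty$, Theorem 3 recovers the value $\frac12h(B_0)$ of Romeijnders et al. (2016b).

**Theorem 4** *Let $n\ge0$ and $f\in\mathcal F_n$. If $f$ is unimodal, or if $n\le2$, then*

$$\mathcal E(f)\le\kappa_n|\Delta|f^{(n)}.\tag{10}$$

*Equality holds for $f=u_a^{*(n+1)}$ with $a\in\{\frac12,\frac32,\frac52,\dots\}$.*

*Suppose moreover that $B_0,\dots,B_n>0$ satisfy $B_n\le4^{n+1}$ and $B_n\le4^{n-k}B_k$ for all $k<n$. Then*

$$\sup\{\mathcal E(f):f\in\mathcal F_n\text{ unimodal},\ |\Delta|f^{(k)}\le B_k,\ k=0,\dots,n\}=\kappa_nB_n.\tag{11}$$

*For $n\le2$, (11) also holds without the restriction to unimodal pdf.*

*Proof* For unimodal $f$, (10) follows from Theorem 2 and Lemma 2. For general $f$ it follows from Theorem 1 if $n=0$, from Theorem 3 and Lemma 3 if $n=1$, and from Lemma 6 if $n=2$.

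Let $f=u_a^{*(n+1)}$ with $a=N+\frac12$. The $l$-th Fourier coefficient of its packed density is $(\sin(\pi la)/(\pi la))^{n+1}$. For $l\neq0$, that of the indicator of $(-\frac14,\frac14]+\mathbb Z$ is $\sin(\pi l/2)/(\pi l)$, which vanishes for even $l$. For $l=2j+1$ we have $\sin(\pi la)=(-1)^{N+j}$. By Parseval's identity,

$$D(f)\ge\Big|\mathbb P\{\omega\in(-\tfrac14,\tfrac14]+\mathbb Z\}-\tfrac12\Big|=\frac2{\pi^{n+2}a^{n+1}}\sum_{j\ge0}\frac{(-1)^{jn}}{(2j+1)^{n+2}}=2\kappa_n\Big(\frac2a\Big)^{n+1}.$$

Together with (9) and Theorem 2, this gives equality in (10).

For (11), apply Lemma 7 to $\tau=u_{1/2}^{*(n+1)}$ with $\lambda=B_n/4^{n+1}$. By (9), $\lambda|\Delta|\tau^{(k)}\le4^{k-n}B_n\le B_k$. By the last display, $\frac12\lambda D(\tau)\ge\kappa_nB_n$. □

*Remark 2* The conditions for (11) describe the dispersed regime. They hold for $B_k=\beta_k\sigma^{-k-1}$, with any fixed $\beta_k>0$, once $\sigma$ is large.

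*Remark 3* Van der Laan et al. (2018) require $f^{(n)}$ to be continuous. This changes neither supremum, since our examples may be convolved with $u_\varepsilon$. They also allow constraints $\|f^{(k)}\|_\infty\le C_k$. These do not change (11) as long as $C_k\ge\frac12\,4^{k-n}B_n$, because our examples then satisfy them.

## 4 Applications and examples

### 4.1 Specific distributions

The first two examples revisit the distributions studied by van der Laan et al. (2018).

*Example 1* Let $\omega$ be normal with variance $\sigma^2$. By translation we may take its mean to be zero. The packed density is $1+2\sum_{l\ge1}e^{-2\pi^2\sigma^2l^2}\cos(2\pi lx)$. Over any interval, the integral of $2\cos(2\pi lx)$ is at most $2/(\pi l)$ in absolute value, and for $l=1$ this is attained. Theorem 2 gives

$$\Big|\mathcal E(f)-\frac1\pi e^{-2\pi^2\sigma^2}\Big|\le\frac1\pi\sum_{l\ge2}\frac1le^{-2\pi^2\sigma^2l^2}.$$

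For $\sigma=1$, the best convex approximation has error approximately $8.5\cdot10^{-10}$. By Proposition 1, the error of the shifted LP-relaxation exceeds $0.015$. ◇

*Example 2* Let $\omega$ be triangular, with its mode at distances $d_1,d_2>0$ from the ends of its support. Then $\|f\|_\infty=2/(d_1+d_2)$ and $|\Delta|f'=4/(d_1d_2)$. Hence

$$\mathcal E(f)\le\frac1{32\,d_1d_2},\qquad\|\hat Q-Q\|_\infty\ge\frac1{12(d_1+d_2)}-\frac1{192\,d_1d_2}.$$

By Theorem 4, the first bound is an equality if $d_1=d_2\in\{\frac12,\frac32,\dots\}$. ◇

The next example shows that the hypothesis of Theorem 4 cannot be dropped.

*Example 3* Consider the bimodal pdf $f_\sigma(x):=\sigma^{-1}f_1(x/\sigma)$, where $f_1(x):=x^2e^{-x^2/2}/\sqrt{2\pi}$. Apply (7) with $(a,b,c)=(0,\frac12,1)$, so that $x_0=0$, $\alpha=\frac18$ and $f_\sigma(x_0)=0$. The function $W$ vanishes on $(-\infty,0]$. On $[0,\infty)$ it is periodic, with mean

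$$\int w=\frac12\int(x-\tfrac12)^2w''(x)\,dx=\frac\alpha2\Big(\frac1{24}-\frac1{12}\Big)=-\frac1{384}.$$

By the Riemann–Lebesgue lemma for periodic functions, as $\sigma\to\infty$,

$$\sigma^3\gamma_{f_\sigma}(0,\tfrac12,1)=\int_0^\infty W(\sigma x)f_1'''(x)\,dx\to\frac{f_1''(0)}{384}>0.$$

Thus $\mathcal E(f_\sigma)$ is at least of order $\sigma^{-3}$, whereas $|\Delta|f_\sigma^{(n)}$ is of order $\sigma^{-n-1}$. For $n\ge3$, inequality (10) therefore fails for bimodal pdf, whatever constant replaces $\kappa_n$. ◇

### 4.2 Higher-dimensional simple integer recourse

Theorem 2 extends exactly to model (1). The shortage and surplus costs of a row enter through their maximum rather than their sum.

**Corollary 1** *Let the components $\omega_i$ have unimodal pdf $f_i$, with arbitrary dependence between them. Then the uniform distance from $\mathcal Q$ to the convex functions on $\mathbb R^m$ equals*

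$$\frac12\sum_{i=1}^m\max\{q_i^+,q_i^-\}\,D(f_i).$$

*If $f_i\in\mathcal F_{n_i}$ for each $i$, this is at most $\sum_i\max\{q_i^+,q_i^-\}\,\kappa_{n_i}|\Delta|f_i^{(n_i)}$.*

*Proof* Fix $i$ and drop the index. The surplus function $\mathbb E\lceil z-\omega\rceil^+$ is the function $Q$ of $-\omega$, evaluated at $-z$. Its centered mean rounding error there is $-R(z)$. By Theorem 2, the shortage and surplus functions have convex minorants with errors at most $R-\min R$ and $\max R-R$, respectively. The combined error is at most

$$q^+(R-\min R)+q^-(\max R-R)\le\max\{q^+,q^-\}\,D(f).$$

Summing over $i$ and adding half the total bound as a constant gives the upper bound.

For the lower bound, denote the $i$-th term of $\mathcal Q$ by $\mathcal Q_i$, and let $\varepsilon>0$. The surplus function vanishes at $-\infty$, and the shortage function vanishes at $+\infty$. So (5), or its mirror image if $q_i^->q_i^+$, yields a two-point random variable $Z_i$ with

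$$\mathcal Q_i(\mathbb EZ_i)-\mathbb E\mathcal Q_i(Z_i)\ge\max\{q_i^+,q_i^-\}\,D(f_i)-\varepsilon.$$

Put $Z=(Z_1,\dots,Z_m)$. By Jensen's inequality, $\mathcal Q(\mathbb EZ)-\mathbb E\mathcal Q(Z)$ is at most twice the uniform error of any convex approximation. Now let $\varepsilon\downarrow0$. The last claim follows from Lemma 2. □

## 5 Conclusion

For unimodal, slowly varying pdf, the factor three of van der Laan et al. (2018) is the limit for the shifted LP-relaxation. For the best convex approximation, the error under any unimodal pdf is exactly half the discrepancy modulo one, and higher-order total variations give sharp bounds of every order. Without unimodality, the same constants remain valid up to the second derivative and no further.

Our worst-case formula covers all values of $(B_0,B_1)$ for $n=1$. For $n\ge2$ it covers only the range stated in Theorem 4, and we do not know the exact value for all parameters. It is also open whether Theorem 2 has a counterpart for recourse functions that are not separable.
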